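\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\intercal}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }

\title{Stability of Q-Learning Through a One-Step Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyn proved in 2023 that Q-learning with linear function approximation has
bounded parameter estimates when trained with a tamed Gibbs policy, and that
the projected Bellman equation then has a solution. His proof of boundedness,
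and those that followed, compare the algorithm with its steady state, which
calls for the theory of stochastic approximation with parameter-dependent
Markov noise. This paper shows that the comparison is unnecessary.

\head{1.} Both conclusions follow from an elementary inequality for a single
transition of the model. Beyond basic facts about finite Markov chains, the
proof uses only supermartingale convergence and Brouwer's fixed-point theorem.

\head{2.} The same proof gives explicit constants and allows any exploration
probability $0<\eps\le1-\gamma^2$, where $\gamma$ is the discount factor. It
also gives boundedness under the $\eps$-greedy and ordinary Gibbs policies.
\end{abstract}

\section{Introduction}

The setting is discounted-cost optimal control with finite state space $\X$,
finite action space $\U$, cost $c\colon\X\times\U\to\R$ and discount factor
$\gamma\in(0,1)$. Given a basis $\psi\colon\X\times\U\to\R^d$, the optimal
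Q-function is to be approximated by $Q^\theta=\theta^\tr\psi$ for some
$\theta\in\R^d$. Writing $\uQ^\theta(x)=\min_uQ^\theta(x,u)$, the Q-learning
recursion along a state-action trajectory $\{X_n,U_n\}$ is
\begin{subequations}\label{e:Q}
\begin{align}
\theta_{n+1}&=\theta_n+\alpha_{n+1}\D_{n+1}\psi(X_n,U_n),\\
\D_{n+1}&=c(X_n,U_n)+\gamma\uQ^{\theta_n}(X_{n+1})-Q^{\theta_n}(X_n,U_n).
\end{align}
\end{subequations}
Its target is a solution of the \emph{projected Bellman equation}
\begin{equation}\label{e:PBE}
\bar f(\theta^*)=0,\qquad
\bar f(\theta):=\E_{\pi_\theta}\bigl[\{c(X_n,U_n)+\gamma\uQ^\theta(X_{n+1})
-Q^\theta(X_n,U_n)\}\psi(X_n,U_n)\bigr],
\end{equation}
where $\pi_\theta$ is the steady state of the training policy with its
parameter held at $\theta$.

Meyn's theorem \cite[Thm.~6.1]{mey23} (see also \cite{mey24}) says that under
sufficiently optimistic training, $\limsup_n\|\theta_n\|$ is bounded by a
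deterministic constant and \eqref{e:PBE} is solvable. Our purpose is to give a
short and complete proof.

\subsection{Two cautions}

\head{1.} The theorem is about boundedness, and no claim is made about
convergence. Indeed, \eqref{e:PBE} can have several solutions
\cite{mehmey26}.

\head{2.} The step-size sequence is deterministic, with $0<\alpha_n\le1$ and
\begin{equation}\label{e:step}
\sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty,\qquad
\sum_n|\alpha_{n+1}-\alpha_n|<\infty .
\end{equation}
The third condition is not displayed in \cite{mey23}, but it is implicit there.
It holds for every eventually monotone sequence, including the polynomial
step-sizes used in that paper. Moreover, the stability theorem invoked there
assumes that $\alpha_{n+1}^{-1}-\alpha_n^{-1}$ has a finite limit
\cite[(A1)]{bor23}, so that $|\alpha_{n+1}-\alpha_n|=O(\alpha_n\alpha_{n+1})$
is summable. The Appendix shows that boundedness can fail under the first two
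conditions alone.

\subsection{A brief history}

Baird's example \cite{bai95} shows that \eqref{e:Q} can diverge under a fixed
training policy. Convergence under such a policy was obtained in
\cite{mel08,che22} by \emph{assuming} a steady-state inequality, which says
roughly that the mean square of $Q^\theta$ at the training action exceeds
$\gamma^2$ times its mean square at the greedy action. De Farias and Van Roy
\cite{far00} proved existence of a solution for a smoothed form of
\eqref{e:PBE}; further existence criteria are in \cite{limlee25}.

The proof in \cite{mey23,mey24} has two stages. The first shows that $\bar f$
points inward for large $\theta$. It uses a uniform lower bound on the pmfs
$\pi_\theta$ and a perturbation of the autocorrelation bounds for TD-learning
\cite{tsivan97}. The second transfers stability from the ODE
$\dot\vartheta=\bar f(\vartheta)$ to the recursion. This requires the theory
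of \cite{bor23}, built on Poisson's equation and scaled ODE approximations, in
a form that allows the chain to depend on the parameter.

Liu, Xie and Zhang replace the second stage by direct estimates. They obtain
$L^2$ bounds from uniform mixing and an auxiliary chain with frozen parameter
\cite{liu25}. Their almost sure bounds \cite{liu26} use in addition a division
of time into blocks and an extension of the Robbins--Siegmund theorem. These
papers are the closest to ours. They provide rates, which we do not pursue, and
they assume an irreducible aperiodic chain and a Lipschitz policy. The
discontinuous $\eps$-greedy policy is studied in \cite{gop22}, with samples
drawn from the steady state of the current policy.

Several devices used below are borrowed. The comparison of squares is the one
behind \cite{mel08,che22}. Correcting a Lyapunov function by a term of order
$\alpha_n$ is the perturbed Lyapunov function method \cite{kusyin03}.
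Lemma~\ref{t:diss} is a dissipation inequality in the spirit of Willems
\cite{wil72}, and TD-learning was analyzed without reference to a steady state
by Schapire and Warmuth \cite{schwar96}. The last step in the proof of
boundedness, which applies the argument of Robbins and Siegmund
\cite{robsie71} to a squared positive part, is taken from \cite{liu26}.

\subsection{Overview}

The new ingredient is the choice of correction. The usual one solves Poisson's
equation for the training policy, so that its regularity in $\theta$ must be
derived from that of the policy and its steady state. But only an
\emph{inequality} is needed, and this has an explicit solution \eqref{e:h} that
does not involve the Gibbs policy at all.

Section~\ref{s:model} contains the assumptions, and one lemma for each
component of the training policy. Section~\ref{s:main} contains the inequality
and the proof of the theorem.

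\section{Optimism and Exploration}\label{s:model}

The norm is Euclidean, $L:=\max_{x,u}\|\psi(x,u)\|$, and
$\bar c:=\max_{x,u}|c(x,u)|$.

\subsection{Model and assumptions}

Let $P_u(x,x')$ be the controlled transition matrix. Fix $\eps\in(0,1)$ and a
pmf $\nu$ on $\U$. The training policy is a mixture of an optimistic policy
$\phi_0^\theta$ and pure exploration:
\begin{equation}\label{e:mix}
\phi^\theta(u\mid x)=(1-\eps)\phi_0^\theta(u\mid x)+\eps\,\nu(u).
\end{equation}
The initial condition $(\theta_0,X_0,U_0)$ is fixed and arbitrary. The estimate
$\theta_n$ is measurable with respect to
$\F_n=\sigma\{X_0,U_0,\dots,U_{n-1},X_n\}$, and for $n\ge1$,
\begin{equation}\label{e:law}
\mathsf{P}\{U_n=u,\ X_{n+1}=x'\mid\F_n\}
=\phi^{\theta_n}(u\mid X_n)\,P_u(X_n,x').
\end{equation}

\head{Tamed Gibbs policy} For $\kappa_0>0$, the $(\eps,\kappa_0)$-tamed Gibbs
policy of \cite{mey23} is \eqref{e:mix} with
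\begin{equation}\label{e:gibbs}
\phi_0^\theta(u\mid x)\propto\exp\bigl(-\kappa_\theta Q^\theta(x,u)\bigr),
\end{equation}
where $\kappa_\theta=\kappa_0/\|\theta\|$ for $\|\theta\|\ge1$, and
$\kappa_\theta\ge\kappa_0/2$ otherwise. We ask only that $\kappa_\theta$ be
continuous in $\theta$; two bounded derivatives are assumed in \cite{mey23}.

\head{Rank condition} With the parameter frozen, and under pure exploration,
the state-action process has the respective transition matrices
\[
T_\theta(z,z')=P_u(x,x')\phi^\theta(u'\mid x'),\qquad
T_\W(z,z')=P_u(x,x')\nu(u'),\qquad z=(x,u),\ z'=(x',u').
\]
As in \cite{mey23}, the one assumption on the model is
\begin{equation}\label{e:rank}
\text{$T_\W$ has a unique invariant pmf $\pi_\W$, and
$R^\W:=\sum_z\pi_\W(z)\psi(z)\psi(z)^\tr$ is positive definite.}
\end{equation}
Periodicity and transient states are allowed. Call a set \emph{closed} for a
chain if the chain cannot leave it. A non-empty closed set supports an
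invariant pmf, so by uniqueness,
\begin{equation}\label{e:closed}
\text{every non-empty set that is closed for $T_\W$ contains the support of
$\pi_\W$.}
\end{equation}

\subsection{What does exploration provide?}

Let $\E^\W_x$ denote expectation when $X_0=x$ and every action is drawn
independently from $\nu$. Define
\[
G(x)=\sum_{k=0}^\infty(\eps/2)^{k+1}\,
\E^\W_x\bigl[\psi(X_k,U_k)\psi(X_k,U_k)^\tr\bigr],
\qquad g(\theta,x)=\theta^\tr G(x)\theta .
\]
Separating the term $k=0$ gives
\begin{equation}\label{e:res}
2g(\theta,x)=\eps\sum_u\nu(u)\Bigl[Q^\theta(x,u)^2
+\sum_{x'}P_u(x,x')g(\theta,x')\Bigr].
\end{equation}

\begin{lemma}\label{t:pos}
Under \eqref{e:rank}, the constant
$\delta:=\frac14\min_x\lambda_{\min}(G(x))$ is strictly positive.
\end{lemma}

\begin{proof}
Clearly $g\ge0$. If $g(\theta,x)=0$, then $Q^\theta$ vanishes on the set of
state-action pairs that pure exploration can reach from $x$. This set is
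non-empty and closed for $T_\W$. Hence $\theta^\tr R^\W\theta=0$ by
\eqref{e:closed}, and $\theta=0$.
\end{proof}

Thus $g(\theta,x)\ge4\delta\|\theta\|^2$, where $\delta$ depends only on $P$,
$\psi$, $\nu$ and $\eps$.

\subsection{What does optimism provide?}

We need $\phi_0^\theta$ to be nearly greedy, in the sense that for some
constant $a\ge0$,
\begin{equation}\label{e:opt}
\sum_u\phi_0^\theta(u\mid x)\bigl[Q^\theta(x,u)-\uQ^\theta(x)\bigr]
\le a+\frac{\delta}{L}\|\theta\|\qquad\text{for all $\theta$ and $x$.}
\end{equation}

\begin{lemma}\label{t:gibbs}
For a policy of the form \eqref{e:gibbs} with any $\kappa_\theta>0$, the left
side of \eqref{e:opt} is at most $|\U|/\kappa_\theta$. In particular, the tamed
Gibbs policy satisfies \eqref{e:opt} with $a=2\delta/L$ whenever
$\kappa_0\ge L|\U|/\delta$.
\end{lemma}

\begin{proof}
The numbers $t_u=Q^\theta(x,u)-\uQ^\theta(x)$ are non-negative and one of them
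is zero, so $\phi_0^\theta(u\mid x)\le e^{-\kappa_\theta t_u}$. The first claim
follows from $te^{-\kappa t}\le1/\kappa$, and the second from
$1/\kappa_\theta\le(2+\|\theta\|)/\kappa_0$.
\end{proof}

\section{Stability in One Step}\label{s:main}

\subsection{Stability with the tamed Gibbs policy}

\begin{theorem}\label{t:main}
Suppose that \eqref{e:step} and \eqref{e:rank} hold, and that
$0<\eps\le1-\gamma^2$. Set
\[
\kappa_{\eps,\gamma}=L|\U|/\delta,\qquad B_\Theta=2+L\bar c/\delta .
\]
Then, for the algorithm \eqref{e:Q} trained with the $(\eps,\kappa_0)$-tamed
Gibbs policy, and every $\kappa_0\ge\kappa_{\eps,\gamma}$:

\smallskip\noindent{\rm(i)}
$\limsup_{n\to\infty}\|\theta_n\|\le B_\Theta$ almost surely, from each initial
condition.

\smallskip\noindent{\rm(ii)}
The projected Bellman equation \eqref{e:PBE} has a solution.
\end{theorem}

This contains \cite[Thm.~6.1]{mey23}. The constant $B_\Theta$ does not depend
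on $\kappa_0$, and the range considered there is
$0<\eps<\eps_\gamma:=(1-\gamma)^2/[(1-\gamma)^2+\gamma^2]$. That range is
smaller than ours, since
$1-\eps_\gamma=\gamma^2/[(1-\gamma)^2+\gamma^2]>\gamma^2$.

For motivation only, take zero cost and greedy actions, ignore terms of order
$\alpha_n^2$, and write $m_n=\uQ^{\theta_n}(X_n)$. The increment of
$\|\theta_n\|^2$ is then
\[
2\alpha_{n+1}m_n(\gamma m_{n+1}-m_n)\le
\alpha_{n+1}(\gamma^2m_{n+1}^2-m_n^2).
\]
Whatever is gained at one step is given back at the next, with no averaging.
This suggests subtracting $\alpha_{n+1}\gamma^2m_n^2$ from $\|\theta_n\|^2$.
To obtain a strict decrease in every direction we also include the function $g$
supplied by exploration, and define
\begin{equation}\label{e:h}
h(\theta,x)=\gamma^2\,\uQ^\theta(x)^2+g(\theta,x).
\end{equation}

\begin{lemma}[One-step inequality]\label{t:diss}
Suppose that \eqref{e:rank} and \eqref{e:opt} hold with $0<\eps\le1-\gamma^2$,
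and let $B=L(\bar c+a)/\delta$. For fixed $\theta$ and $x$, draw
$U\sim\phi^\theta(\,\cdot\mid x)$ and then $X'\sim P_U(x,\,\cdot\,)$. With
$q=Q^\theta(x,U)$ and $\D=c(x,U)+\gamma\uQ^\theta(X')-q$,
\begin{equation}\label{e:diss}
\E\bigl[\,2q\D-h(\theta,X')+h(\theta,x)\,\bigr]
\le\delta\bigl(B^2-\|\theta\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
From $2\gamma q\,\uQ^\theta(X')\le q^2+\gamma^2\uQ^\theta(X')^2$ and
$|q|\le L\|\theta\|$,
\begin{equation}\label{e:one}
2q\D-h(\theta,X')\le2L\bar c\|\theta\|-\bigl[q^2+g(\theta,X')\bigr].
\end{equation}
Split the mean of the bracket according to \eqref{e:mix}. The exploration
component equals $2g(\theta,x)$, by \eqref{e:res}. In the optimistic component,
discard $g\ge0$ and use $1-\eps\ge\gamma^2$. This gives
\[
\E\bigl[q^2+g(\theta,X')\bigr]\ge
2g(\theta,x)+\gamma^2\sum_u\phi_0^\theta(u\mid x)Q^\theta(x,u)^2 .
\]
With $m=\uQ^\theta(x)$ and $t_u=Q^\theta(x,u)-m\ge0$, we have
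$Q^\theta(x,u)^2=(m+t_u)^2\ge m^2-2L\|\theta\|t_u$. So by \eqref{e:opt} and
$\gamma<1$,
\begin{equation}\label{e:two}
\E\bigl[q^2+g(\theta,X')\bigr]\ge
h(\theta,x)+g(\theta,x)-2La\|\theta\|-2\delta\|\theta\|^2 .
\end{equation}
By \eqref{e:one}, \eqref{e:two} and $g(\theta,x)\ge4\delta\|\theta\|^2$, the
left side of \eqref{e:diss} is at most
$2\delta B\|\theta\|-2\delta\|\theta\|^2$. Finally,
$2B\|\theta\|\le B^2+\|\theta\|^2$.
\end{proof}

Under the assumptions of Theorem~\ref{t:main}, Lemma~\ref{t:gibbs} shows that
\eqref{e:diss} holds with $B=B_\Theta$. We apply it along the trajectory to
prove (i), and in steady state to prove (ii).

\begin{proof}[Proof of Theorem~\ref{t:main}\,(i)]
Denote
\[
V_n=\|\theta_n\|^2-B^2-\alpha_{n+1}h(\theta_n,X_n),\qquad
r_n=1+\|\theta_n\|^2,\qquad
\eta_n=\alpha_{n+1}^2+|\alpha_{n+2}-\alpha_{n+1}| .
\]
The sequence $\{\eta_n\}$ is summable by \eqref{e:step}. Each $\theta_n$ takes
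finitely many values, so all expectations are finite. Constants implied by
$O(\cdot)$ are deterministic and independent of $n$.

\head{1. Drift.} Expanding $\|\theta_{n+1}\|^2$ using \eqref{e:Q} gives the
identity $V_{n+1}-V_n=\alpha_{n+1}\Gamma_{n+1}+\mathcal{E}_{n+1}$, where
\begin{align*}
\Gamma_{n+1}&=2Q^{\theta_n}(X_n,U_n)\D_{n+1}-h(\theta_n,X_{n+1})
+h(\theta_n,X_n),\\
\mathcal{E}_{n+1}&=\|\theta_{n+1}-\theta_n\|^2
+\alpha_{n+1}\bigl[h(\theta_n,X_{n+1})-h(\theta_{n+1},X_{n+1})\bigr]\\
&\qquad+(\alpha_{n+1}-\alpha_{n+2})\,h(\theta_{n+1},X_{n+1}).
\end{align*}
The map $\theta\mapsto\uQ^\theta(x)$ is $L$-Lipschitz and vanishes at the
origin, and $\|G(x)\|\le L^2$. Hence
\[
0\le h(\theta,x)\le2L^2\|\theta\|^2,\qquad
|h(\theta,x)-h(\theta',x)|\le2L^2\|\theta-\theta'\|(\|\theta\|+\|\theta'\|).
\]
Since $\|\theta_{n+1}-\theta_n\|\le\alpha_{n+1}L(\bar c+2L\|\theta_n\|)$, it
follows that $\Gamma_{n+1}=O(r_n)$ and $\mathcal{E}_{n+1}=O(\eta_nr_n)$. By
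\eqref{e:law}, Lemma~\ref{t:diss} and $h\ge0$, we have
$\E[\Gamma_{n+1}\mid\F_n]\le\delta(B^2-\|\theta_n\|^2)\le-\delta V_n$ for
$n\ge1$. Therefore
\begin{equation}\label{e:drift}
\E[V_{n+1}-V_n\mid\F_n]\le-\delta\alpha_{n+1}V_n+O(\eta_nr_n),
\qquad (V_{n+1}-V_n)^2=O(\eta_nr_n^2).
\end{equation}

\head{2. A supermartingale.} Let $Y_n=\max(V_n,0)$. The upper bound on $h$
gives
\begin{equation}\label{e:compare}
(1-2L^2\alpha_{n+1})\|\theta_n\|^2\le B^2+Y_n .
\end{equation}
As $\alpha_n\to0$, it suffices to prove that $Y_n\to0$ almost surely.

Fix $n_0\ge1$ such that $2L^2\alpha_{n+1}\le\frac12$ for $n\ge n_0$. For these
$n$ we have $r_n=O(1+Y_n)$ by \eqref{e:compare}. Since
$V_{n+1}\le Y_n+(V_{n+1}-V_n)$, we also have
$Y_{n+1}^2\le[Y_n+(V_{n+1}-V_n)]^2$. Expand this square, and use
\eqref{e:drift} and $Y_nV_n=Y_n^2$. For some constant $C$,
\[
\E[1+Y_{n+1}^2\mid\F_n]\le(1+C\eta_n)(1+Y_n^2)-2\delta\alpha_{n+1}Y_n^2,
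\qquad n\ge n_0 .
\]
The products $p_n=\prod_{k\ge n}(1+C\eta_k)$ are finite and decrease to $1$.
Multiplying the last bound by $p_{n+1}\ge1$ shows that
\[
p_n(1+Y_n^2)+2\delta\sum_{k=n_0}^{n-1}\alpha_{k+1}Y_k^2,\qquad n\ge n_0,
\]
is a non-negative supermartingale. It therefore has a finite limit almost
surely. On this event $\sum_k\alpha_{k+1}Y_k^2<\infty$, and hence $Y_n$
converges. The limit is zero because $\sum_k\alpha_k=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\,(ii)]
Since $T_\theta\ge\eps T_\W$, each recurrent class of $T_\theta$ is closed for
$T_\W$. By \eqref{e:closed} there is only one such class, so the invariant pmf
$\pi_\theta$ is unique. If $\theta^k\to\theta$, then $T_{\theta^k}\to T_\theta$,
so every limit point of $\{\pi_{\theta^k}\}$ is invariant for $T_\theta$ and
equals $\pi_\theta$. Thus $\bar f$ is well defined and continuous.

Average \eqref{e:diss} over $x$ using the state marginal of $\pi_\theta$. Then
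$X'$ has this same marginal, the terms in $h$ cancel, and
\begin{equation}\label{e:inward}
2\theta^\tr\bar f(\theta)\le\delta(B^2-\|\theta\|^2).
\end{equation}
Let $\Pi$ be the projection onto the closed ball of radius $B=B_\Theta>0$ about
the origin. The continuous map $\theta\mapsto\Pi(\theta+\bar f(\theta))$ sends
this ball into itself, so by Brouwer's theorem it has a fixed point $\theta^*$.
If $\theta^*+\bar f(\theta^*)$ were outside the ball, we would have
$\|\theta^*\|=B$ and $\bar f(\theta^*)=t\theta^*$ with $t>0$, contradicting
\eqref{e:inward}. Hence $\theta^*=\theta^*+\bar f(\theta^*)$, which is
\eqref{e:PBE}.
\end{proof}

\subsection{Implications for untamed policies}

Taming was introduced in \cite{mey23} to make $\bar f$ globally Lipschitz, and
boundedness under $\eps$-greedy training was not established there because
$\bar f$ is then discontinuous. Our proof of (i) makes no use of $\bar f$.

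\begin{proposition}\label{t:other}
Suppose that \eqref{e:step} and \eqref{e:rank} hold, and that
$0<\eps\le1-\gamma^2$. For any training policy \eqref{e:mix} satisfying
\eqref{e:opt}, and any initial condition,
\[
\limsup_{n\to\infty}\|\theta_n\|\le L(\bar c+a)/\delta\qquad\text{a.s.}
\]
This applies with $a=0$ to the $\eps$-greedy policy, in which
$\phi_0^\theta(\,\cdot\mid x)$ is supported on the minimizers of
$Q^\theta(x,\,\cdot\,)$. It applies with $a=|\U|/\kappa$ to the Gibbs policy
\eqref{e:gibbs} with any constant $\kappa_\theta\equiv\kappa>0$.
\end{proposition}

\begin{proof}
The policy enters the proof of Theorem~\ref{t:main}\,(i) only through
\eqref{e:law} and Lemma~\ref{t:diss}. The left side of \eqref{e:opt} is zero in
the $\eps$-greedy case, and at most $|\U|/\kappa$ in the Gibbs case by
Lemma~\ref{t:gibbs}.
\end{proof}

\section{Conclusions and Open Questions}

Optimistic training stabilizes Q-learning because the value used as a target at
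one step is, with high probability, nearly the value updated at the next. The
function \eqref{e:h} records this fact, and no analysis of mixing is then
needed. Two questions remain.

\head{1.} At $\gamma=0.99$ the admissible exploration probability rises from
about $10^{-4}$ to about $0.02$. However, $\delta$ can be exponentially small
in the number of steps that exploration needs to excite the basis. When can the
radius $B_\Theta$ be substantially reduced?

\head{2.} The proof relies on the update being parallel to $\psi(X_n,U_n)$.
Is there an analog of \eqref{e:h} for algorithms with eligibility traces or a
time-varying matrix gain?

\appendix
\section*{Appendix}
\section{Irregular Step-Sizes}

This example shows that the last condition in \eqref{e:step} cannot simply be
deleted. It plays no part in the proofs above.

Take a single action, so that all policies coincide, and two states visited
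alternately, starting from $X_0=1$. Let $c\equiv0$, $d=1$, $\psi(1)=1$ and
$\psi(2)=2/\gamma$. Then \eqref{e:rank} holds. With $b=4\gamma^{-2}-2>2$, the
recursion \eqref{e:Q} becomes
\[
\theta_{n+1}=(1+\alpha_{n+1})\theta_n\quad(n\text{ even}),\qquad
\theta_{n+1}=(1-b\alpha_{n+1})\theta_n\quad(n\text{ odd}).
\]
Choose $\alpha_k=1/k$ for odd $k$ and $\alpha_k=1/(bk^2)$ for even $k$. The
first two conditions in \eqref{e:step} hold. However,
$\prod_{k\text{ odd}}(1+k^{-1})=\infty$ and
$\prod_{k\text{ even}}(1-k^{-2})>0$, so $|\theta_n|\to\infty$ whenever
$\theta_0\ne0$.

\end{document}
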